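\documentclass[11pt]{amsart}
\usepackage{times,amssymb,amsmath,cite}

\newcommand{\cC}{{\mathcal C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\avg}{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title[Almost Disjunct Matrices from Interpolation]{Almost Disjunct Matrices from Interpolation and a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $M\times N$ binary matrix is \emph{almost disjunct} if, for all but a fraction $\epsilon$ of the sets of $t$ columns, the union of their supports contains the support of no further column. Such a matrix identifies a random set of $t$ defectives among $N$ items with $M$ non-adaptive tests. Put $L=\ln(2(N-t)/\epsilon)$ and assume $L<at$ for a constant $a\ge1$. Mazumdar (2011) explicitly constructed almost disjunct matrices with $O\big(t^{3/2}\sqrt L\,\ln N/\ln(4at/L)\big)$ rows, using a martingale inequality and derandomized Gilbert--Varshamov codes. We give a short proof of this theorem, for both of his notions of almost disjunctness and over his whole range of parameters. The proof uses polynomial interpolation and a union bound, and needs no concentration inequality. Under the same assumption it gives the stronger bound $M=O(tL)$. We also give a direct counting proof of his criterion for almost disjunctness in terms of the average distance of a constant weight code.
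\end{abstract}

\maketitle

\section{Introduction}
In group testing, $t$ out of $N$ items are \emph{defective}, and one finds them by asking whether chosen groups of items contain a defective. A non-adaptive scheme with $M$ tests is an $M\times N$ binary matrix whose rows are the indicators of the groups. Say that a set of columns \emph{covers} a column if the union of their supports contains its support. If the defective columns cover no other column, then discarding every item that appears in a negative test leaves exactly the defectives.

A matrix for which this works for every set of $t$ defectives is called \emph{$t$-disjunct}. Kautz and Singleton \cite{KS} built such matrices from Reed--Solomon codes. Porat and Rothschild \cite{PR} reached $O(t^2\log N)$ rows by constructing codes on the Gilbert--Varshamov bound deterministically. For $N$ large in terms of $t$, this is within a factor $O(\log t)$ of the best possible \cite{DR}. If a small fraction of the defective sets may be misidentified, random matrices need only $O(t\log N)$ rows \cite{Mal,Z}. Matrices with this weaker guarantee are called \emph{almost disjunct}. Those arising from maximum distance separable codes were studied in \cite{MRY,BR}.

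Mazumdar \cite{M11} gave explicit almost disjunct matrices in which the factor $t^2$ is reduced to $t^{3/2}$, up to logarithms. His proof has two stages. First, a Doob martingale and Azuma's inequality give a criterion for almost disjunctness in terms of the minimum and average distances of a constant weight code. Second, the criterion is applied to the codes of \cite{PR}, through an expansion of the $q$-ary entropy function.

Several later papers lower the number of rows. Gilbert et al.\ \cite{GHRSW} obtain $O(t\,\mathrm{polylog}\,N)$ rows by splitting the items into blocks and running a smaller scheme on each block. Mazumdar \cite{M16} obtains $O(t\ln N\ln(N/\epsilon)/\ln t)$ rows for failure probability $\epsilon$. He replaces the martingale by Hoeffding's comparison theorem \cite{H} and Bernstein's inequality, and uses the codes of \cite{PR} or algebraic-geometric codes. Barg and Mazumdar \cite{BM} use the dual distance and moment inequalities.

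The work closest to ours is that of Inan, Kairouz, Wootters and \"Ozg\"ur \cite{IKWO}. They showed that the Kautz--Singleton matrix with field size $q=\Theta(t)$ and only $\Theta(\log N)$ evaluation points is almost disjunct, provided that $t=\Omega(\log^2N)$ and $N$ is a power of $q$. This matrix has $O(t\log N)$ rows. Their proof bounds the second moment of the number of roots of a random polynomial, applies Bernstein's inequality for sampling without replacement, and then uses the conditional uniformity of the root set of a product of polynomials. Tran and Scarlett \cite{TS} improved the leading constant, under the same two restrictions, by a sharper concentration argument.

\subsection{Results}
Two notions of $(t,\epsilon)$-disjunctness, type-1 and type-2, appear in \cite{M11}; we recall them in Section~\ref{sec:disjunct}. Let $K=N-t$ for type-1 and $K=t+1$ for type-2. Under the hypothesis of \cite{M11}, namely $\epsilon>2Ke^{-at}$ with $a\ge 1$, we show that a Kautz--Singleton matrix with at most
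$$
6\min\{a,\log_2N\}\;t\log_2\frac{2K}{\epsilon}
$$
rows is $(t,\epsilon)$-disjunct (Theorem~\ref{thm:construction}). This implies the construction theorem \cite[Theorem~6]{M11} and its type-1 version, including the constant $8e\sqrt a$ indicated there.

The idea is as follows. A column has $w$ ones. If $t$ random columns cover it, each of these ones can be assigned to a column that covers it. There are $t^w$ assignments, and by interpolation each of them is realized with probability at most about $q^{-w}$. For $q\ge3t$ the column is therefore covered with probability at most $2^{-w}$. Apart from interpolation, the only outside fact we use is Bertrand's postulate, to choose $q$. The argument applies to every $N$, and it needs neither the first stage of \cite{M11} nor the codes of \cite{PR}.

The average distance criterion \cite[Theorem~3]{M11} concerns arbitrary constant weight codes and is of independent interest. We prove a slightly stronger form of it by one application of Markov's inequality (Theorem~\ref{thm:distance}).

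The matrix is not new. It is that of \cite{KS}, with parameters of the order proposed in \cite{IKWO}, and with the items numbered by their base-$q$ digits as in the shifted transversal design \cite{TM}. Our contribution is the analysis. The property isolated in Lemma~\ref{lem:draw} is known elsewhere as being \emph{spread} \cite{Tal} or \emph{local stochastic} \cite{Got}, and its behavior under unions is folklore. The random variable in the proof of Theorem~\ref{thm:distance} is the symmetric polynomial of Schmidt, Siegel and Srinivasan \cite{SSS}; see also \cite{LL}.

Section~\ref{sec:disjunct} contains the definitions and the statement of the criterion, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:construction} proves the construction theorem and can be read directly after Proposition~\ref{prop:reduction}.

\section{Disjunct Matrices}\label{sec:disjunct}
\subsection{Almost disjunct matrices}
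Throughout, $1\le t<N$ are integers and $0<\epsilon<1$. Columns are identified by their indices.

\begin{definition}[\cite{M11}]
An $M\times N$ binary matrix is \emph{type-1 $(t,\epsilon)$-disjunct} if at most $\epsilon\binom Nt$ sets of $t$ columns cover a column outside the set. It is \emph{type-2 $(t,\epsilon)$-disjunct} if all but at most $\epsilon\binom N{t+1}$ sets of $t+1$ columns contain a $(t+1)\times(t+1)$ permutation submatrix.
\end{definition}

We treat the two types together. A statement about $(t,\epsilon)$-disjunct matrices holds for either type, with
$$
K=\begin{cases}N-t&\text{for type-1,}\\ t+1&\text{for type-2,}\end{cases}
\qquad\qquad L=\ln\frac{2K}{\epsilon}.
$$
For a column $x$, let $P(x)$ be the probability that a uniformly random set of $t$ other columns covers $x$. Put $P=\max_xP(x)$.

\begin{proposition}\label{prop:reduction}
A matrix with $P\le\epsilon/K$ is $(t,\epsilon)$-disjunct.
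\end{proposition}
\begin{proof}
The number of pairs $(x,J)$ such that $|J|=t$, $x\notin J$ and $J$ covers $x$ is at most
$$
PN\binom{N-1}t=P\,(N-t)\binom Nt=P\,(t+1)\binom N{t+1}.
$$
A set that violates the type-1 condition is the set $J$ of such a pair. A set that violates the type-2 condition equals $J\cup\{x\}$ for such a pair. Indeed, if none of its columns is covered by the others, then each has a row in which it alone has a $1$, and these rows form a permutation matrix.
\end{proof}

\subsection{Constant weight codes}
Let $\cC$ be a set of $N$ binary vectors of length $M$ and weight $w$, with minimum Hamming distance $d$. Its \emph{average distance}, as defined in \cite{M11}, is
$$
D=\min_{x\in\cC}\ \frac1{N-1}\sum_{y\in\cC\setminus\{x\}}d_H(x,y).
$$

\begin{theorem}\label{thm:distance}
Put $\lambda=w-d/2$ and $\mu=w-D/2$. The matrix whose columns are the codewords of $\cC$ is $(t,\epsilon)$-disjunct whenever
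\begin{equation}\label{eq:criterion}
w-t\mu\ \ge\ \sqrt{2\lambda\min\{w,t\lambda\}\ln(K/\epsilon)}.
\end{equation}
\end{theorem}

\emph{Remark:} The hypothesis of \cite[Theorem~3]{M11} is $w-1-t\mu\ge\alpha\lambda\sqrt{tL}$ with $\alpha\ge\sqrt2\,(1+t/(N-1))$. It implies \eqref{eq:criterion}, whose right side is at most $\lambda\sqrt{2tL}$. A condition sharper than \eqref{eq:criterion} is derived in \cite{M16} from the inequalities of Hoeffding and Bernstein. The proof below does not rely on either.

\section{Proof of Theorem \ref{thm:distance}}\label{sec:proof}
Fix a codeword $x$. For $y\ne x$, let $h(y)=w-d_H(x,y)/2$ be the number of ones that $y$ shares with $x$. Then $0\le h(y)\le\lambda$ and $\sum_{y\ne x}h(y)\le(N-1)\mu$. If a set $J$ of $t$ other codewords covers $x$, then $\sum_{y\in J}h(y)\ge w$. This is impossible when $w>t\lambda$, so assume $w\le t\lambda$. Then $\lambda>0$, and $\Delta=w-t\mu$ is positive by \eqref{eq:criterion}. Let $k=\lceil\Delta/\lambda\rceil$, so that $1\le k\le t$, and define
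$$
F(J)=\sum_{\substack{y_1,\dots,y_k\in J\\ \text{distinct}}}h(y_1)\cdots h(y_k),
$$
where the sum is over ordered tuples.

A uniformly random $J$ contains $k$ given codewords with probability $\prod_{i=0}^{k-1}\frac{t-i}{N-1-i}\le\big(\frac t{N-1}\big)^k$. Hence $\avg F\le(t\mu)^k$.

If $J$ covers $x$, then the sum of $h$ over $J$ is still at least $w-i\lambda$ after any $i$ members are removed. For $i<k$ this is positive, since $i\lambda<\Delta\le w$. Summing over $y_k$, then over $y_{k-1}$, and so on, gives $F(J)\ge\prod_{i=0}^{k-1}(w-i\lambda)$. By Markov's inequality,
$$
P(x)\le\prod_{i=0}^{k-1}\frac{t\mu}{w-i\lambda}
=\prod_{i=0}^{k-1}\Big(1-\frac{\Delta-i\lambda}{w-i\lambda}\Big)
\le\exp\Big(-\frac1w\sum_{i=0}^{k-1}(\Delta-i\lambda)\Big)
\le\exp\Big(-\frac{\Delta^2}{2\lambda w}\Big).
$$
The last step holds because the sum has $k\ge\Delta/\lambda$ terms, with average at least $\Delta/2$. Now \eqref{eq:criterion} gives $P(x)\le\epsilon/K$, and Proposition~\ref{prop:reduction} applies. \qed

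\section{Construction}\label{sec:construction}
\subsection{The Kautz--Singleton matrix}\label{sec:matrix}
Let $q$ be a prime, let $1\le w\le q$, and let $W=\{0,\dots,w-1\}\subseteq\F_q$. To an integer $x\ge0$ with base-$q$ expansion $x=\sum_kx_kq^k$ attach the polynomial
$$
f_x(X)=\sum_kx_kX^k\in\F_q[X].
$$
The matrix has $M=qw$ rows, indexed by $W\times\F_q$, and $N$ columns, indexed by $0,\dots,N-1$. Column $x$ has its ones in the $w$ rows $(i,f_x(i))$, $i\in W$. Each entry can be computed in time polynomial in $\log N$ and $\log q$.

Say that $y$ \emph{agrees} with $x$ on $S\subseteq W$ if $f_y(i)=f_x(i)$ for all $i\in S$. A set of columns covers $x$ exactly when, at each point of $W$, one of them agrees with $x$.

\subsection{The number of tests}
\begin{theorem}\label{thm:construction}
Let $a\ge1$ and $\epsilon>2Ke^{-at}$. A $(t,\epsilon)$-disjunct $M\times N$ matrix with
\begin{equation}\label{eq:main}
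M\ \le\ 6\min\{a,\log_2N\}\;t\log_2\frac{2K}\epsilon
\ \le\ 8e\sqrt a\;t^{3/2}\ln N\,\frac{\sqrt L}{\ln t-\ln L+\ln(4a)}
\end{equation}
can be constructed deterministically in time polynomial in $N$.
\end{theorem}

The last expression in \eqref{eq:main} is the bound of \cite{M11}. For the proof, fix a column $x$ of the matrix of Section~\ref{sec:matrix}. Draw $y_1,\dots,y_t$ one at a time, uniformly and without replacement, from the other columns. Put
$$
p=\frac N{N-t}\cdot\frac1q .
$$

\begin{lemma}\label{lem:draw}
Given any outcome of $y_1,\dots,y_{j-1}$ and any $S\subseteq W$, the conditional probability that $y_j$ agrees with $x$ on $S$ is at most $p^{|S|}$.
\end{lemma}
\begin{proof}
We may assume $s=|S|\ge1$. Cut the nonnegative integers into consecutive blocks of length $q^s$. As $y$ runs through a block, the $s$ lowest coefficients of $f_y$ take every value in $\F_q^s$ once, and the other coefficients stay fixed. By interpolation, exactly one $y$ in each block agrees with $x$ on $S$. In the block of $x$, this is $x$ itself. The set $\{0,\dots,N-1\}$ meets $\lfloor(N-1)/q^s\rfloor$ further blocks, so at most $N/q^s$ other columns agree with $x$ on $S$. Since $y_j$ is uniform on $N-j\ge N-t$ columns, the probability is at most $\frac N{N-t}\,q^{-s}\le p^s$.
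\end{proof}

\begin{lemma}\label{lem:cover}
$P(x)\le(tp)^w$.
\end{lemma}
\begin{proof}
If $y_1,\dots,y_t$ cover $x$, then $W$ can be split into disjoint, possibly empty, sets $S_1,\dots,S_t$ such that each $y_j$ agrees with $x$ on $S_j$. There are $t^w$ ways to split $W$. By Lemma~\ref{lem:draw}, a given splitting has this property with probability at most $\prod_jp^{|S_j|}=p^w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Take $w=\lceil\log_2\min\{K/\epsilon,N^t\}\rceil$, and let $q$ be the least prime with $q\ge\max\{3t,w\}$.

If $N\le q$, the polynomials $f_0,\dots,f_{N-1}$ are distinct constants and $P=0$. Otherwise $N>3t$, so $tp\le\frac32\cdot\frac13=\frac12$, and Lemma~\ref{lem:cover} gives
$$
P\le2^{-w}\le\max\{\epsilon/K,\,N^{-t}\}.
$$
A nonzero value of $P$ is at least $1/\binom{N-1}t>N^{-t}$. Hence $P\le\epsilon/K$ in all cases, and the matrix is $(t,\epsilon)$-disjunct by Proposition~\ref{prop:reduction}.

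It remains to count the rows. The hypothesis says that $L<at$, so $w\le\log_2(2K/\epsilon)\le3at$. Also $w\le t\log_2N+1\le3t\log_2N$. By Bertrand's postulate,
$$
q\le2\max\{3t,w\}\le6t\min\{a,\log_2N\}.
$$
As $M=qw$, this proves the first inequality in \eqref{eq:main}. It also shows that $q$ can be found, and the matrix written down, in time polynomial in $N$.

For the second inequality, the denominator in \eqref{eq:main} is $\ln z$ with $z=4at/L>4$, and $\ln z\le2\sqrt z/e$. The last expression in \eqref{eq:main} is therefore at least $2e^2\,tL\ln N$. The middle one is at most $6(\ln2)^{-2}\,tL\ln N$, and $6(\ln 2)^{-2}<13<2e^2$.
\end{proof}

\emph{Remark:} When $N>q^w$ the matrix has repeated columns, which the definition allows. To obtain a constant weight code with distinct codewords, as in \cite{M11}, append to column $x$ the binary expansion of $x$ and its complement. New rows cannot increase $P$, and these $2\lceil\log_2N\rceil$ rows at most double the last bound in \eqref{eq:main}.

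\vspace{0.1in}
\emph{Remark:} A type-1 matrix gives distinct test results for at least $(1-\epsilon)\binom Nt$ defective sets, so $M\ge t\log_2(N/t)+\log_2(1-\epsilon)$. The first bound in \eqref{eq:main} thus has the optimal order for type-1 when $a$, $\epsilon$ and $\delta>0$ are fixed, $t\le N^{1-\delta}$ and $N\to\infty$.

\vspace{0.1in}
This completes the proofs of the two theorems of \cite{M11}. Lemma~\ref{lem:draw} also gives a better leading constant, as we show in Appendix~\ref{app:constant}.

\begin{proposition}\label{prop:constant}
Let $N\to\infty$, and let $t$ and $\epsilon$ depend on $N$ so that $\ln(N/\epsilon)\le t=o(N)$. For suitable $q$ and $w$, the matrix of Section~\ref{sec:matrix} is type-1 $(t,\epsilon)$-disjunct and has $\big(\frac1{\ln2}+o(1)\big)\,t\log_2(N/\epsilon)$ rows.
\end{proposition}

The constant $1/\ln2$ is due to Tran and Scarlett \cite{TS}, for $t=\Omega(\log^2N)$ and $N$ a power of $q$. They ask whether $t=\Theta(N^\theta)$ can be handled for every $\theta\in(0,1)$, and not only for reciprocals of integers. Proposition~\ref{prop:constant} with $\epsilon=1/\ln N$ shows that it can, for the decoder described in the introduction.

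\section{Conclusion}
The construction theorem of \cite{M11} follows from one property of the Kautz--Singleton matrix: at most $N/q^s$ other columns share any $s$ given ones of a column. Since this holds for every $s$, including those beyond the dimension of the code, a union bound can replace concentration inequalities. The hypothesis on $\epsilon$ serves only to fit $w$ evaluation points into a field of size $O(t)$. For $t=o(\log N)$ they no longer fit, and the argument given here does not yield type-1 matrices with $O(t\log N)$ rows throughout that range.

\appendix
\section{Proof of Proposition \ref{prop:constant}}\label{app:constant}
Keep the notation of Lemma~\ref{lem:draw}, and suppose $p\le1$. Let $U_j$ be the set of points of $W$ at which one of $y_1,\dots,y_j$ agrees with $x$, and let $r_j=1-(1-p)^j$. We claim that $\Pr(S\subseteq U_j)\le r_j^{|S|}$ for all $S\subseteq W$. This is clear for $j=0$, with $0^0=1$. For $j\ge1$, the event $S\subseteq U_j$ means that $y_j$ agrees with $x$ on $S\setminus U_{j-1}$. By Lemma~\ref{lem:draw} and induction,
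\begin{align*}
\Pr(S\subseteq U_j)&\le\avg\,p^{|S\setminus U_{j-1}|}
=\avg\prod_{i\in S}\big(p+(1-p)\mathbf 1[i\in U_{j-1}]\big)\\
&=\sum_{T\subseteq S}p^{|S|-|T|}(1-p)^{|T|}\Pr(T\subseteq U_{j-1})
\le\big(p+(1-p)r_{j-1}\big)^{|S|}=r_j^{|S|}.
\end{align*}
In particular, $P\le\big(1-(1-p)^t\big)^w$.

Now take $w=\lceil\log_2(N/\epsilon)\rceil$, and let $q$ be the least prime with
$$
q\ge\max\Big\{w,\ \frac N{(N-t)(1-2^{-1/t})}\Big\}.
$$
Then $p\le1-2^{-1/t}$, so $P\le2^{-w}\le\epsilon/N$ and Proposition~\ref{prop:reduction} applies. By hypothesis $t\to\infty$ and $w\le t/\ln2+1$, and the second term of the maximum is $(1+o(1))\,t/\ln2$. The prime number theorem gives $q=(1+o(1))\,t/\ln2$. Since $w=(1+o(1))\log_2(N/\epsilon)$, the number of rows $qw$ is as stated. \qed

\end{document}
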